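# How Many Diversions Does Currency-Level Routing Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Currency-level enforcement recovers capacity lost to routing policies by letting individual packets violate them. Its proposers suggested capping these diversions with a per-packet counter. We study the cost of such a cap for splittable traffic between one source and one destination. Under arbitrary policies, if the underlying compliant routes have at most $L\ge5$ links, then $\lfloor (L-3)/2\rfloor$ diversions per packet always recover the full currency-level flow, and one fewer may not. In an acyclic customer-provider hierarchy of depth $h\ge3$ without peering links, the exact budget needed to reach the minimum policy cut is $\lfloor (h-1)/2\rfloor$. Smaller budgets $d$ obey two different laws. Under arbitrary policies, the worst-case fraction recovered is $\frac12+(1+o(1))d/L$ for $1\le d=o(L)$. In hierarchies it is $\frac12+\Theta(\sqrt{(d+1)/h})$ for $0\le d\le h$, and $\frac12+(1+o(1))\sqrt{d/h}$ when $d\to\infty$ and $d=o(h)$. In particular, the valley-free flow-cut gap at depth $h$ is $2-\Theta(1/\sqrt h)$.**

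## I. Introduction

A routing policy can keep a network from carrying as much traffic as its smallest policy cut suggests. Curtis, McConnell and Massey [CMM07] proposed a remedy. Route compliant traffic as though each link offered its full capacity in both directions, and then cancel opposite flows by exchanging packets. The resulting *currency-level* flow respects the capacities and is at least as large as the minimum policy cut. However, an individual packet may now violate policies many times.

As a small example, let $s$ buy service from $a$ and $p'$, and let $t$ buy service from $a$ and $p$. Let $a$ buy service from $b$, and let $b$ buy service from $p$ and $p'$. All links have capacity one. The compliant routes $s,a,b,p,t$ and $s,p',b,a,t$ cross $ab$ in opposite directions. Every compliant route uses two of the links $sa$, $ab$, $at$, so at most $3/2$ units can be sent. Cancelling on $ab$ gives two units, along $s,a,t$ and $s,p',b,p,t$. The second route makes $b$ carry traffic between two of its providers. We call such a violation a *diversion*.

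To protect individual packets, Section VI of [CMM07] suggests a *DivertsLeft* field that bounds the number of diversions. This leaves open how much of the gain survives the bound. Half of the currency-level flow can always be sent with no diversions, and all of it with unlimited diversions. We know of no earlier bounds between these extremes.

Our first result is the exact budget at which nothing is lost. It is $\lfloor(L-3)/2\rfloor$ for arbitrary policies with routes of at most $L\ge5$ links, and $\lfloor(h-1)/2\rfloor$ for acyclic customer-provider hierarchies of depth $h\ge3$. Neither number depends on the size or capacity of the network. For instance, two diversions suffice in every hierarchy of depth six.

Our main result concerns smaller budgets. Under arbitrary policies, the guaranteed gain over one half is linear in the budget. In a hierarchy it grows as the *square root* of the budget, and we find the leading constant for $1\ll d\ll h$. The bound for $d=0$ gives the order at which the packet-level flow-cut gap of [CMM07, Theorem 4] approaches 2 as the hierarchy deepens.

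Section II defines the model. Section III constructs networks that limit what a budget can achieve. Sections IV and V prove the matching guarantees. Section VI discusses their scope, and answers a question of [CMM07] about disjoint paths.

## II. Policy Constrained Routing with a Budget

### A. Routing Policies

A network is an undirected multigraph with rational link capacities, a source $s$ and a destination $t$. As in [CMM07], a node partitions its incoming links into classes, one per policy, and specifies the outgoing links allowed for each class.

*Definition 1:* A **route** is a walk from $s$ to $t$ that visits $s$ and $t$ only at its ends. A **diversion** is a pair of consecutive links that is forbidden at the node between them. A route without diversions is **compliant**.

In a **valley-free network**, every link leads up from a customer to a provider. There are no peering or sibling links. The diversions are the **valleys**, where a downward step is followed by an upward one. A compliant route climbs to its **peak** and then descends, and either part may be empty.

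*Definition 2:* A **hierarchy of depth $h$** is a valley-free network with no upward cycle and no upward path of more than $h$ links.

Acyclicity is the usual assumption on customer-provider relations [GR01].

### B. Flows and Cuts

*Definition 3:* We compare three quantities.

- A **$d$-flow** assigns rates to routes with at most $d$ diversions each. The load on a link, counting both directions together, must be within its capacity. The maximum total rate is $F_d$.
- A **two-way flow** assigns rates to compliant routes, with each direction of a link separately within capacity. The maximum total rate is $D$. The network has **span $L$** if some maximum two-way flow uses only routes of at most $L$ links.
- $C$ is the least capacity of a set of links that meets every compliant route. We assume $C>0$.

The number $D$ is the maximum flow in the bounded policy constraint graph of [CMM07], and is the value delivered by their Theorem 5. A cut in that graph projects to a policy cut of no larger capacity, so $C\le D$. Halving a two-way flow gives $F_0\ge D/2$. The number $F_d$ is the optimum of a linear program on $d+1$ copies of the constraint graph. Optimal $d$-flows can therefore be found in time polynomial in $d$ and the size of the network.

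The closest earlier work on these quantities concerns compliant routes only.

1. Erlebach *et al.* [EHPV06] compute $C$ in valley-free networks. They also show that 2 is the best approximation ratio for disjoint valley-free paths, unless P = NP.
2. Klöti *et al.* [KKAD15] bound policy cuts for regular-language policies by a product construction.
3. Saks, Samorodnitsky and Zosin [SSZ04] use grids to show that the directed multicut gap for $k$ commodities approaches $k$. The triangle in Theorem 2 is a relative of their two-commodity example.

The following fact underlies the cut algorithm of [EHPV06]. We include a proof for completeness.

*Lemma 1:* In a valley-free network, $C=D$.

*Proof:* Let $X$ be a policy cut. Let $S$ and $T$ be the sets of nodes reachable upward from $s$ and from $t$ without using $X$. These sets are disjoint. The peak of a compliant route lies outside one of them, so the route either climbs out of $S$ or descends into $T$ on a link of $X$. The customer end of a link lies in at most one of $S$ and $T$. Each link of $X$ is thus charged in only one direction, and $D$ is at most the capacity of $X$. ■

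## III. Limitations of a Diversion Budget

All links in this section have capacity one.

### A. Budgets That Lose Some Flow

*Theorem 1:* For every $q\ge1$ there are

(a) a network of span $2q+3$ with $F_{q-1}<D$, and

(b) a hierarchy of depth $2q+1$ with $F_{q-1}<C$.

*Proof:* Put $r=2q^2$. Take $q$ paths, called *rails*, with nodes $(x,j)$ for $0\le x\le2r+1$ and $1\le j\le q$. Link $s$ to the left end of each rail and $t$ to the right end.

For $1\le x\le2r$ and $1\le j\le q+1$ with $x+j$ even, add a *rung* from $(x,j-1)$ to $(x,j)$. This creates $r$ nodes in row $0$ and $r$ nodes in row $q+1$, called *ports*. Link each port to both $s$ and $t$. Every inner rail node has exactly one rung.

A *standard route* starts on any link at $s$. On reaching a node by a link other than a rung, it takes that node's rung if there is one. Otherwise it moves right, or goes to $t$ from a port or a right end. Together, the standard routes use each rung once in each direction and each other link once. Each crosses the rails in monotone order and uses at most one link of each rail. It therefore has at most $q+(q+1)+2$ links.

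(a) Allow only the transitions of standard routes. Then $D=q+2r$ and the span is $2q+3$.

Suppose that a $d$-flow has value $D$. It saturates every link at $s$ and at $t$, so the net flow on each port's rung is zero. The net flow between consecutive columns is then $q$, and every rail link is saturated from left to right. It follows that every rung carries equal amounts in its two directions, at most $1/2$ in each.

At each of the $2rq$ inner rail nodes, at least $1/2$ unit must therefore pass straight along the rail, which is a diversion. The traffic that ever reaches a rail has rate at most $q+2r\cdot\frac12$. Hence $rq\le d(q+r)$, which fails for $d\le q-1$.

(b) Delete the ports in row $q+1$ and their links. Put $s$ and $t$ in tier $0$. Put $(x,j)$ in tier $2j$ if $x+j$ is even and in tier $2j+1$ otherwise. Direct links toward higher tiers. The depth is $2q+1$.

Only the $rq$ inner rail nodes in even tiers have two providers, namely their two rail neighbors. Standard routes take the rungs at these nodes, so they are valley-free. Thus $C=D=q+r$.

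The saturation argument applies again to a $d$-flow of value $C$. At least $1/2$ unit makes a valley at each of these $rq$ nodes, and at most $q+r/2$ units ever reach a rail. Hence $rq\le d(2q+r)$, which fails for $d\le q-1$. ■

### B. Budgets That Lose Nearly Half

*Theorem 2:*

(a) For $0\le d\le q$, some network of span $2q+3$ has
$$\frac{F_d}{D}\le\frac12+\frac{d}{2(q+1-d)}.$$

(b) For $h\ge1$ and $d\ge0$, some hierarchy of depth $h$ has
$$\frac{F_d}{C}\le\frac12+g+2g^2,\qquad\text{where } g=\sqrt{\frac{d+1/2}{h}}.$$

*Proof:* (a) Take a ladder with two rails and $q+1$ rungs. Link $s$ to both left ends and $t$ to both right ends. Allow only the transitions of the two routes that take every rung, so that $D=2$. Any route visits every column, and either uses its rung or is diverted there. Thus $(q+1-d)F_d\le q+1$.

(b) Let $N=\lceil h/2\rceil$. For $i,j\ge1$, create a node $u_{ij}$ if $i+j\le N+1$, and a node $v_{ij}$ if $i+j\le N$. The upward links are
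$$s\to u_{1j},\qquad t\to u_{i1},\qquad u_{ij}\to v_{ij},\qquad v_{ij}\to u_{i+1,j},\qquad v_{ij}\to u_{i,j+1}.$$
Call the links $u_{ij}v_{ij}$ rungs. This triangle has depth $2N-1\le h$.

For each $j\le N$, climb from $s$ with second index $j$ up to $u_{N+1-j,j}$, and then descend to $t$ with the first index fixed. These $N$ routes form a two-way flow. Since $s$ has $N$ links, $C=D=N$.

Let *diagonal $x$* consist of the nodes with $i-j=x$. For $|x|\le N$ it contains at most $(N-|x|)/2$ rungs. Every other link not at $s$ or $t$ joins adjacent diagonals. The source has one link to each of the diagonals $0,-1,\dots,1-N$, and the destination has one to each of $0,1,\dots,N-1$. Consequently, in a $d$-flow of value $F$, at least $F-|x|$ units visit diagonal $x$.

A route that visits a diagonal without using one of its rungs has a local peak or a valley there. This happens at most $2d+1$ times per route. Put $y=2F-N\le N$. We may assume $y>0$, and then
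$$(2d+1)F\ \ge\ \sum_{|x|<y}\Big(F-|x|-\frac{N-|x|}2\Big)=\frac12\sum_{|x|<y}(y-|x|)\ \ge\ \frac{y^2}2 .$$

Write $F=(\frac12+\varepsilon)N$. Since $2N\ge h$, we get $\varepsilon^2\le g^2(1+2\varepsilon)$, and so $\varepsilon\le g(1+\varepsilon)$. As $\varepsilon\le\frac12$, this gives first $\varepsilon\le2g$ and then $\varepsilon\le g+2g^2$. ■

## IV. Currency Enforcement with Few Diversions

### A. Reference Routes

Fix a maximum two-way flow with rational rates. If a span is given, choose one that attains it. After scaling, the flow consists of $D$ **reference routes** of rate one. Split the links into parallel unit links so that each is traversed at most once in each direction, and delete the unused ones. A $d$-flow in this unit network gives a $d$-flow in the original network. It loads no link or node more than the two-way flow does.

A unit link is **shared** if it is traversed in both directions, and **private** otherwise. The links at $s$ and $t$ are private. An **entry** is a private link that directly follows a shared link on its reference route.

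At each node other than $s$ and $t$, equally many private links arrive and leave. Pair those that are consecutive on a reference route, and pair the rest arbitrarily. Following the pairs from $s$ gives $D$ link-disjoint routes, which we call **chains**. The link just after a diversion on a chain is always an entry.

The chains are what full cancellation produces, and a single chain may contain very many diversions. We will cancel only half of the flow, and use the other half to relieve packets that have spent their budget. The periodic offsets below resemble the shifting technique of [HM85].

*Lemma 2:* Suppose that some private links are marked, so that each reference route has at most $q$ marked links and each chain has a marked link between any two of its diversions. Then $F_d\ge(\frac12+\frac d{2q})D$ for $1\le d\le q$.

*Proof:* Take $q$ copies of each reference route and $d$ copies of each chain, all at rate $1/(2q)$. A shared link has load $1$, and a private link has load at most $(q+d)/(2q)\le1$. The total rate is as claimed.

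Assign to each marked link its own copy of its reference route. Number the marked links along each chain, and also assign the $i$th one to copy $i\bmod d$ of that chain. At each marked link of a chain, the two assigned copies travel in the same direction. Exchange their continuations. This changes no load.

A copy of a reference route is cut at most once. Each resulting route is therefore an intact reference route, or one piece of a chain with a reference prefix, a reference suffix, both, or neither attached. Consecutive parts overlap in a marked link, so joining them creates no new transition. A piece of a chain has at most $d-1$ marked links in its interior, and hence at most $d$ diversions. ■

### B. Routing Results

*Theorem 3:*

(a) In a network of span $L\ge5$, put $q=\lfloor(L-3)/2\rfloor$. Then $F_d\ge(\frac12+\frac d{2q})D$ for $0\le d\le q$. In particular, $F_q\ge D$.

(b) In a hierarchy of depth $h\ge3$, put $q=\lfloor(h-1)/2\rfloor$. Then $F_q\ge C$.

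*Proof:* (a) The case $d=0$ follows by halving. For $d\ge1$, mark all entries except the last one on each reference route. A route has at most $\lfloor(L-1)/2\rfloor$ entries, so at most $q$ of them are marked. A chain that reaches the last entry of a reference route follows that route to $t$. Thus each diversion on a chain, except possibly the last, is directly followed by a marked link. Apply Lemma 2.

(b) Mark the entries that are traversed upward. The climb of a reference route has at most $h$ links and begins with a private one, so it has at most $q$ entries. Every valley on a chain is directly followed by a marked link. Apply Lemmas 1 and 2. ■

By Theorem 1, neither value of $q$ can be lowered. By Theorem 2(a), the bound in (a) is exact for $d=1$, and the worst-case ratio $F_d/D$ is $\frac12+(1+o(1))d/L$ whenever $1\le d=o(L)$.

## V. A Square-Root Law for Hierarchies

Lemma 2 gives a gain of order $d/h$ in a hierarchy, far below the limit set by Theorem 2(b). We close this gap through the dual linear program. In outline, a cheap dual solution must spread its length over many short shared links. A route that crosses many such links changes tier many times, and we show that this has a cost.

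### A. Lengths and Weights

Work in the unit network, which has $C$ reference routes by Lemma 1.

Suppose that shared links $uv$ and $vw$ form an upward path. Replace them by one link $uw$. A valley-free pairing of the arrivals and departures at $v$ exists exactly when they are equal in number and there are at least as many upward arrivals as upward departures. The replacement preserves this condition. We can therefore pair again at $v$ and trace out $C$ new reference routes. The depth does not grow, and a $d$-flow in the new network gives one in the old.

Each replacement reduces the number of links. We may thus assume that *two shared links are consecutive on a reference route only at its peak*.

By duality, $F_d$ is the minimum of $\sum_e\ell_e$ over nonnegative lengths under which every route with at most $d$ valleys has length at least $1$. Every $s$-$t$ walk with at most $d$ valleys contains such a route. Fix feasible lengths. By truncation and continuity, we may assume $0<\ell_e\le1$.

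Let reference route $P$ have length $\Lambda_P=1+\sigma_P$, and let $U$ be the total length of the private links. Then
$$2\sum_e\ell_e=C+\Delta,\qquad\text{where }\Delta=U+\sum_P\sigma_P .$$
Our task is to bound $\Delta$ from below.

View links as intervals, and measure **position** on $P$ by length from $s$. Consider a point of a shared link at distance $\tau$ above the customer end. Let $x$ be its position on the route that climbs through it. Let $y$ be its remaining distance to $t$ on the route that descends through it. Joining these routes at the customer end gives a valley-free walk, so
$$x+y\ge1+2\tau.\tag{1}$$
Call the point **$s$-near** if $x<\frac12$ and **$t$-near** if $y<\frac12$. By (1), no point is both.

The *tier* of a node is the number of links on a longest upward path ending there. For a link $e$, let $z(e)$ be $h$ minus the tier of its customer end, so $1\le z(e)\le h$. Define a step function $\theta_P$ on $[0,\Lambda_P]$. It equals $z(e)/h$ where $P$ climbs $e$, and $-z(e)/h$ where $P$ descends $e$. This function drops by at least $1/h$ at every inner node of $P$, and by at least $2/h$ at an inner peak. Put
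$$\beta_P=\int_0^{1/2}\big(\theta_P(r)-\theta_P(\Lambda_P-r)\big)\,dr .$$

A drop at position $x$ enters this integral with coefficient $\min\{x,\Lambda_P-x,\frac12\}$. Shared links meet only at the peak, so
$$\beta_P\ \ge\ \frac1h\sum_x\min\{x,\Lambda_P-x,\tfrac12\},\tag{2}$$
where $x$ runs over the positions of both ends of every traversal of a shared link by $P$.

Now give each visit of a route $P$ to a point a **weight**:

- $2$ on a private link;
- $1+\theta_P$ at an $s$-near point;
- $1-\theta_P$ at a $t$-near point;
- $1$ at any other point.

All weights are at least $1-|\theta_P|\ge0$. Let $m_P$ be the integral of the weight over the **middle** of $P$, the interval $[\frac12,\Lambda_P-\frac12]$.

*Lemma 3:* $\Delta\ge\sum_P(\beta_P+m_P)$.

*Proof:* The two visits to a shared point have opposite values of $\theta$. The total weight is therefore $2\sum_e\ell_e=C+\Delta$.

At positions below $\frac12$, the weight on $P$ is at least $1+\theta_P$. This is clear on private links. On a shared link that $P$ climbs, the point is $s$-near. On a shared link that $P$ descends, $1+\theta_P=1-|\theta_P|$. Symmetrically, the weight is at least $1-\theta_P$ at positions above $\Lambda_P-\frac12$.

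Thus $P$ has total weight at least $1+\beta_P+m_P$. Sum over the $C$ routes. ■

### B. Packet-Level Flows

*Theorem 4:* In every hierarchy of depth $h$,
$$\frac{F_0}{C}\ge\frac12+\frac1{8\sqrt h+24}.$$

*Proof:* Let $\psi(x)=\min\{x,1\}-\frac12$. At a shared point, $\psi(x)+\psi(y)\ge\tau$. This follows from (1) if $x,y\le1$, and from $\tau\le\min\{x,y,1\}$ otherwise.

Integrate over the shared links. Let $p_P$ be the position of the peak of $P$. Since $\psi$ is nondecreasing and at least $-\frac12$,
$$\frac12\sum_{e\text{ shared}}\ell_e^2\ \le\ \frac U2+\sum_P\Big(\int_0^{p_P}\psi+\int_0^{\Lambda_P-p_P}\psi\Big)\ \le\ \frac U2+\sum_P\int_0^{\Lambda_P}\psi\ =\ \frac\Delta2 .$$

We may assume $\Delta\le C/2$. Let $n$ count the traversals of shared links that meet the window $(\frac14,\frac34)$ of their route. Their total length is at least $C/2-\Delta$. Each link has at most two traversals, so the Cauchy–Schwarz inequality gives
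$$(C/2-\Delta)^2\le2n\Delta .$$

At least $2n-2C$ ends of these traversals lie in the window, and each contributes at least $1/(4h)$ to (2). Lemma 3 then gives $n\le2h\Delta+C$.

With $\delta=\Delta/C$, the two inequalities yield $1\le16h\delta^2+12\delta$. Hence $\delta\ge1/(4\sqrt h+12)$. Finally, $\sum_e\ell_e=(1+\delta)C/2$. ■

### C. Flows with Diversions

*Theorem 5:* Let $d\ge1$ and $\gamma=\sqrt{d/h}$. In every hierarchy of depth $h$,
$$\frac{F_d}{C}\ge\frac12+\frac{\gamma}{1+14\gamma}.$$

*Proof:* We assign each reference route some shared links. We show that these links are short unless the middle of the route is heavy, and that short links contribute heavily to (2).

*Step 1: a bound on shared links.* Let $b_j(v)$ be the least length of a walk from $s$ to $v$ with at most $j$ valleys. Define $a_j(v)$ in the same way, but count one extra valley if the last step is downward. Then $a_j\ge b_j\ge a_{j+1}$.

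Consider a link $e$ with customer end $u$ and provider end $v$, and let $0\le j<d$. Define the *$j$-loss* of a reference route on $e$ to be

- $\ell_e+a_j(u)-a_j(v)$ if the route climbs $e$, and
- $\ell_e+b_j(v)-b_j(u)$ if the route descends $e$.

Losses are nonnegative. Along $P$ they sum to at most $\sigma_P$, because $a_j(s)=0$, $b_j(t)\ge1$, and $a_j\ge b_j$ at the peak.

For a shared link $e$, add the losses of both traversals over all $j<d$, and call the sum $2d\eta_e$. Then $\sum_e\eta_e\le\frac12\sum_P\sigma_P$. The two $j$-losses on $e$ add up to
$$2\ell_e+(a_j-b_j)(u)-(a_j-b_j)(v)\ \ge\ 2\ell_e-\big(a_j(v)-a_{j+1}(v)\big).$$
Summing over $j$ gives
$$\ell_e\le\eta_e+\frac{a_0(v)-a_d(v)}{2d}.\tag{3}$$

*Step 2: ownership.* Suppose that the peak of $P$ has position at least $\Lambda_P/2$. Say that $P$ **owns** the shared links that it begins to climb at a position below $\frac12$. Let $\xi_P$ be the total private length of $P$ plus the sum of $\eta_e$ over the links it owns.

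For the remaining routes, exchange $s$ and $t$ and reverse all routes before making these definitions and those below. This symmetry preserves the weights, $\beta_P$ and $m_P$. It uses a second set of numbers $\eta_e$, with the same bound on their sum. Therefore
$$\sum_P\xi_P\le U+\sum_P\sigma_P=\Delta .$$

No link is owned twice, since its customer end would be both $s$-near and $t$-near. Let $\kappa_P$ be the total contribution to the right-hand sides of (2) made by the links that $P$ owns, counting both of their traversals. Then
$$\sum_P\kappa_P\le\sum_P\beta_P.$$

By symmetry, we now consider only a route $P$ whose peak has position at least $\Lambda_P/2$. We drop the subscript $P$.

*Step 3: owned links are short.* Let $w$ be the first node at which $P$ begins to climb a shared link that contains $t$-near points. Let $x^*$ be its position, with $x^*=\infty$ if there is no such node. The route descending that link goes from $w$ to $t$ in length less than $\frac12$. By (1), $x^*>\frac12$. Put
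$$\mu=\min\{\sigma,\ x^*-\tfrac12\},\qquad\lambda=\frac{\mu}{2d}.$$

Let $v$ be the provider end of an owned link, at position $x_v$. Then $x_v\le x^*$. We claim that
$$a_d(v)\ge x_v-\mu.\tag{4}$$

Extend a walk realizing $a_d(v)$ by the rest of $P$. The result has at most $d$ valleys, so $a_d(v)+\Lambda-x_v\ge1$. If $x^*$ is finite, we may instead follow $P$ up to $w$ and descend from there. This gives $a_d(v)+x^*-x_v+\frac12\ge1$. The two inequalities prove (4).

Since $a_0(v)\le x_v$, inequalities (3) and (4) show that every owned link satisfies
$$\ell_e\le\eta_e+\lambda .\tag{5}$$

*Step 4: short links make $\kappa$ large.* Consider an end of an owned link at position $x<\frac12$ on $P$. The traversal by $P$ contributes $x/h$ to (2) at this end.

Let $Q$ be the route that descends the link, and let $v$ be the provider end. The position of $v$ on $Q$ is at least $b_0(v)\ge a_d(v)\ge x_v-\mu$. So the end under consideration has position at least $x-\mu$ on $Q$. By (1), its remaining distance on $Q$ exceeds $\frac12$. The two traversals therefore contribute at least $2(x-\mu)_+/h$ together, where $(\cdot)_+$ denotes the positive part.

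Assume $\mu>0$, and let $0\le r<\frac12$. By (5), at least $(\frac12-r-\xi)/\lambda$ owned links meet the interval $(r,\frac12)$ of $P$. All but at most two of their ends lie in this interval. The number of ends in it is thus at least $2(\frac12-r-\xi-\lambda)_+/\lambda$. Integrating over $r\ge\mu$, and using $2\lambda\le\mu\le\sigma$, we obtain
$$\kappa\ \ge\ \frac2h\cdot\frac{(\frac12-\mu-\xi-\lambda)_+^2}{\lambda}\ \ge\ \frac{\gamma^2}{\mu}\,(1-3\sigma-2\xi)_+^2 .\tag{6}$$

*Step 5: the middle pays for $\mu$.* We claim that
$$m\ge(1-2\beta)_+\,\mu.\tag{7}$$

If the peak has position at least $\Lambda-\frac12$, then the interval $(\frac12,\frac12+\mu)$ lies in the middle and on the climb. It contains no $s$-near or $t$-near points, so $m\ge\mu$.

Otherwise $\theta$ is positive before the middle and negative after it. As $\theta$ is nonincreasing, $|\theta|\le2\beta$ throughout the middle. The middle has length $\sigma\ge\mu$, and (7) follows.

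*Step 6: summation.* For $\mu>0$, apply the inequality of arithmetic and geometric means to (6) and (7):
$$m+\kappa\ \ge\ 2\gamma\sqrt{(1-2\beta)_+}\,(1-3\sigma-2\xi)_+\ \ge\ 2\gamma\,(1-2\beta-3\sigma-2\xi).$$
If $\mu=0$, then (5) forces $\xi\ge\frac12$. The last expression is then nonpositive, so it is still a lower bound on $m+\kappa$.

Each of $\sum\beta_P$, $\sum\sigma_P$ and $\sum\xi_P$ is at most $\Delta$. By Lemma 3 and Step 2,
$$\Delta\ \ge\ \sum_P(m_P+\kappa_P)\ \ge\ 2\gamma\,(C-7\Delta).$$
Hence $\Delta\ge2\gamma C/(1+14\gamma)$. The theorem follows from $\sum_e\ell_e=(C+\Delta)/2$. ■

Theorems 2(b), 4 and 5 together give the main result.

*Corollary 1:* Let $\rho(h,d)$ be the infimum of $F_d/C$ over hierarchies of depth $h$. Uniformly for $0\le d\le h$,
$$\rho(h,d)=\tfrac12+\Theta\Big(\sqrt{(d+1)/h}\Big).$$
If $d\to\infty$ and $d/h\to0$, then
$$\rho(h,d)=\tfrac12+(1+o(1))\sqrt{d/h}.$$

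## VI. Discussion

The square-root law depends on acyclicity. Orient the ladder of Theorem 2(a) so that one of its two routes always climbs and the other always descends, and impose the valley-free policy. This network has upward cycles, span $2q+3$, and $C=2$. A route that skips a rung has a local peak or a valley in that column. Hence $F_d\le(q+1)/(q-2d)$ for $2d<q$, and the gain over one half is only $O((d+1)/q)$ when $d\le q/4$.

Our guarantees also depend on splitting traffic. Lemma 1 of [CMM07] states a $k$-approximation for edge-disjoint compliant paths with $k$ policies per node, and the authors ask whether this ratio is optimal. The sketch given for that lemma concerns vertex cuts. A routine reduction, modeled on the crossing constructions of [GKRSY03], shows that the ratio is unattainable for paths unless P = NP. No fixed budget repairs this.

*Theorem 6:* Fix $d\ge0$ and $0<\varepsilon<\frac12$. In networks with $M$ links and at most two arbitrary policies per node, it is NP-hard to find within a factor $M^{1/2-\varepsilon}$ a largest set of routes that have at most $d$ diversions each and together use no link twice.

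*Proof:* Maximum independent set in an $n$-vertex graph $H$ is NP-hard to approximate within $n^{1-\varepsilon'}$, for every $\varepsilon'>0$ [Zuc07]. We may assume that $H$ has no isolated vertices. Let $A=\lceil n^\varepsilon\rceil$, and build $dA+1$ rounds. Each round has one link, with two new endpoints, for each edge of $H$.

For each vertex $i$, run a *wire* from $s$ to $t$ through the rounds in order. In each round it crosses the links of the edges at $i$, in a fixed order, using new links in between. The two wires of an edge cross its link in opposite directions.

Allow the transitions of wires. At each node, one incoming link remains unclassified, namely the new link on which a wire leaves. Put it in the same class as the link on which that wire arrives. This allows only a reversal onto the same link, which no solution can use. Each node has two policies, and $M=O(n^{2+\varepsilon})$.

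An independent set gives equally many disjoint compliant wires. Conversely, given $j\le A$ disjoint routes, some round contains none of their diversions. Each route enters that round on a different wire and follows it throughout the round. These wires give an independent set of size $j$.

An $M^{1/2-\varepsilon}$-approximation would thus approximate independent set within $\max\{n/A,M^{1/2-\varepsilon}\}=O(n^{1-\varepsilon})$. ■

## VII. Conclusions and Future Work

For splittable traffic between two nodes, a finite counter can preserve the entire benefit of currency-level enforcement. The required budget is exactly $\lfloor(L-3)/2\rfloor$ at span $L\ge5$, and exactly $\lfloor(h-1)/2\rfloor$ in hierarchies of depth $h\ge3$. Well below these thresholds, the worst-case gain is linear in the budget for arbitrary policies and follows a square-root law in hierarchies.

We have not determined the exact loss when the budget is a constant fraction of the threshold, or the leading constant in Corollary 1 for fixed $d$. Theorem 3(a) covers peering links, but our square-root law does not. Our flows are also computed centrally, and it remains to be seen whether local agreements can achieve the same guarantees.
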